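\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{ams}{Alon--Moitra--Sudakov Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dv}{\boldsymbol{d}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title{A Square-Root Limit on the Gain of\\ Coded File Caching with Linear Delivery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If $K$ caches each hold a fraction $q$ of a library and files can be split freely, coded caching reduces the delivery rate by a factor of order $1+Kq$. We study how much of this gain remains when caches store entire files and the server sends linear combinations of entire files. Suppose that there are at least $K$ files, the demands are independent and uniform, and $q$ is bounded away from one. We prove that the gain is $O(\sqrt{1+Kq}\,\ln^{3/2}K)$ for every placement, centralized or not, and for every linear delivery over any field. For fixed $q$, the bound is tight up to a factor $K^{o(1)}$, so the optimal expected rate is $K^{1/2+o(1)}$. The proof shows that a random permutation matrix keeps a large rank however its entries are changed in a set of positions fixed in advance. We also extend the bound to caching with a limited number of subfiles.
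\end{abstract}

\begin{IEEEkeywords}
Coded file caching, converse bound, index coding, minrank, subpacketization.
\end{IEEEkeywords}

\section{Introduction}
Caches near the users relieve a shared link in two ways. They serve some requests locally, and their content is side information with which one coded message can serve many of the other requests. The second effect grows with the size of the network, but the standard schemes obtain it by cutting every file into a large number of pieces. This paper is about the limits of that effect when no file is cut.

\subsection{Preliminaries}
Consider a server with $N$ files and $K$ caches that each hold $M$ files, and let $q=M/N$. The delivery rate is the amount of data, measured in files, that the server broadcasts to meet one request per cache. Maddah-Ali and Niesen \cite{MN14} achieved the rate $K(1-q)/(1+Kq)$ for integer $Kq$, where $1+Kq$ is the multiplicative coding gain. A gain of the same order is possible with decentralized placement \cite{MN15}, and the exact optimum under uncoded placement is known \cite{YMA18}. For fixed $q$, these schemes use a number of subfiles that is exponential in $K$.

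Once the placement and the demands are given, delivery is an index coding problem. The length of the best scalar linear index code is the minrank of the side information digraph \cite{BBJK11}. It can be much smaller than the number of messages sent by a clique cover.

\subsection{Motivation and Related Works}
Saberali, Lampe and Blake \cite{SLB17} asked how effective coded caching can be if files stay intact, a setting they named coded file caching (CFC). In their scheme, every cache stores $M$ uniformly random files, and the server covers the side information graph greedily with cliques. They analyzed this scheme on a random digraph with independent arcs and found a substantial gain over uncoded caching. Their work leaves open what the best placement and a more general delivery could achieve.

The existing converse bounds do not answer this question. Those of \cite{MN14,YMA18} also hold with unlimited splitting, and so they are $O(1/q)$. The finite-length bounds of \cite{SJTLD16} concern clique cover delivery and particular random placements. The bounds of \cite{SZG18,CHWW25} for a given number of subfiles assume one-shot delivery and the same caching pattern for all files. With intact files, a common pattern would make every cache either empty or full.

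For a digraph with independent arcs of fixed probability, the minrank is $\Theta(K/\ln K)$ \cite{GRW18,ABGMM20}. Hence, in the random digraph model of \cite{SLB17}, even the best linear delivery has only logarithmic gain. This conclusion depends on the independence of the arcs. Designed placements behave very differently: the dense Ruzsa--Szemer\'edi graphs of \cite{AMS12} give rate $K^{o(1)}$ with only $K$ subfiles \cite{STD17}. To our knowledge, no lower bound that grows as a power of $K$ for fixed $q$ has been published for arbitrary placements of entire files with linear delivery and random demands.

\subsection{Contributions}
Our main contribution is such a bound. Let $N\ge K$, let $q$ be bounded away from one, and let the demands be independent and uniform. We prove in Theorem~\ref{th:main} that for every placement of entire files, except with probability exponentially small in $K$, every linear delivery has rate
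\begin{equation}\label{eq:intro}
R=\Omega\left(\frac{K}{\sqrt{1+Kq}\,\ln^{3/2}K}\right).
\end{equation}
Up to the logarithmic factor, keeping the files intact thus reduces the gain to at most its square root. The field is arbitrary, and the code may depend in any way on the placement and on all the demands.

To show that the exponent is correct for fixed $q$, we combine the construction of \cite{AMS12,STD17} with a random choice of cache contents from a common list, as in \cite{CSD18}. The optimal expected rate of CFC with linear delivery is therefore $K^{1/2+o(1)}$ for every fixed $q\in(0,1)$. We do not claim that \eqref{eq:intro} is tight when $q$ is polynomially small. We also derive bounds for caching with $\Delta$ subfiles per file, and for a class of pointer jumping protocols.

The proof of \eqref{eq:intro} draws on several known ideas. Replacing a large object by a short record that confines it to a small set is the fingerprint method of Kleitman and Winston \cite{KW82}. Our potential function is a linear analogue of the one used to test colorability in \cite{AK02}. Writing a matrix in a basis of its sparse columns comes from \cite{GRW18}. Peeling off successive spanning sets goes back to \cite{NI92}, and our use of it was suggested by the count of low-weight codewords in \cite{KPS24}. Independence of the field size comes from the argument of \cite{RBG01}, which was applied to minrank in \cite{ABGMM20}.

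Section~\ref{sec:model} defines the model and the scheme used for tightness. Section~\ref{sec:ana} states the main results, and Section~\ref{sec:comp} compares them with earlier ones. Section~\ref{sec:sub} treats subfiles, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Placement and Delivery}\label{sec:model}
\subsection{Problem Setup}
We write $[n]=\{1,\ldots,n\}$. The library consists of $N\ge K$ files $X_1,\ldots,X_N$, which are vectors of a common length over a field $\F$. A placement $\mathcal{P}$ assigns to cache $k$ a set $\mathcal{C}_k\subseteq[N]$ of at most $M=qN$ files. It may be random, with arbitrary dependence among the caches. Afterwards, cache $k$ requests file $d_k$. Unless stated otherwise, the entries of $\dv=(d_1,\ldots,d_K)$ are independent and uniform on $[N]$, and are independent of $\mathcal{P}$.

\begin{definition}\label{def:lin}
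A \emph{linear delivery} of rate $R$ for $\dv$ and $\mathcal{P}$ is a matrix $B\in\F^{R\times N}$ such that, for every $k$, the messages
\[
\sum_{f=1}^N B_{\ell f}X_f,\qquad \ell\in[R],
\]
and the files in $\mathcal{C}_k$ determine $X_{d_k}$, whatever the file contents are. The least such $R$ is denoted by $R^*(\dv;\mathcal{P})$.
\end{definition}

All caches know $B$ and $\dv$ at no cost. The definition includes clique covers, cycle codes, MDS codes and scalar linear interference alignment. We use the following standard link to matrix rank \cite{BBJK11}.

\begin{proposition}\label{pr:rank}
If there is a linear delivery of rate $R$, then there is a matrix $A\in\F^{K\times N}$ of rank at most $R$ such that, whenever $f\notin\mathcal{C}_k$, the entry $A_{kf}$ is $1$ if $f=d_k$ and $0$ otherwise.
\end{proposition}
\begin{IEEEproof}
The unit vector $e_{d_k}$ lies in the span of the rows of $B$ and the vectors $e_f$ with $f\in\mathcal{C}_k$. Otherwise, some $x\in\F^N$ would have $Bx=0$, $x_f=0$ for $f\in\mathcal{C}_k$, and $x_{d_k}\ne0$. Adding $x$ to the first symbols of the files would then change $X_{d_k}$ without changing anything that cache $k$ sees. Hence some vector in the row space of $B$ agrees with $e_{d_k}$ outside $\mathcal{C}_k$. Take it as row $k$ of $A$.
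\end{IEEEproof}

The rest of this section describes the scheme that matches our converse for fixed $q$. The converse itself makes no use of it.

\subsection{Placement}\label{subsec:plc}
A matching in a graph is \emph{induced} if the graph has no further edges among the endpoints of the matching. The following is a consequence of \cite[Theorem~2.6]{AMS12}.

\begin{ams}
For every $\delta>0$ there is an integer $C\ge2$ such that, for all sufficiently large even $\ell$, some graph on $V=C^\ell$ vertices misses only $o(V^2)$ edges, and its edges can be partitioned into at most $V^{1+\delta}$ induced matchings.
\end{ams}

Fix $q\in(0,1)$ and $\delta>0$, and take such a graph with the smallest $V\ge\sqrt K$. We regard every vertex as a non-neighbor of itself. Call a vertex \emph{admissible} if it has at most $qV/2$ non-neighbors. For large $K$, at least $V/2$ vertices are admissible.

The server labels the files with vertices. It takes label classes whose sizes differ by at most one and assigns the files to them uniformly at random. Each cache independently picks a uniform admissible vertex $x$ as its own label, and stores all files whose labels are non-neighbors of $x$. For large $K$, these are at most $(qV/2)(2N/V)=M$ files. The caches need the common file labels, but no other coordination.

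\subsection{Delivery}\label{subsec:del}
For each ordered pair $(x,y)$ of adjacent vertices, the server forms a queue of the distinct files with label $y$ that are requested by caches with label $x$. Every request that is not served locally is in some queue. For each induced matching, the server repeatedly removes one file from every nonempty queue $(x,y)$ with $\{x,y\}$ in the matching, and it sends the sum of the removed files.

If $(x,y)$ and $(x',y')$ are different queues of the same matching, then $y'$ is a non-neighbor of $x$. A cache with label $x$ therefore stores every file in the sum except the one from queue $(x,y)$, which it recovers by subtraction.

\section{Performance Analysis}\label{sec:ana}
\subsection{Overview of the Method}
Restrict the matrix of Proposition~\ref{pr:rank} to $n$ caches with distinct demands and to the $n$ files they request. The result is a random permutation matrix whose entries have been changed at the stored positions, of which a typical column has $\tau=O(qn)$. A union bound over all matrices of rank $r$ is of no use here. They have about $nr$ degrees of freedom, while the permutation has only about $n\log_2 n$ bits of entropy.

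We instead extract from a matrix of rank $r$ a record of roughly $(1+\tau)r^2/n$ field elements. Write its entries as $a_i^{\mathsf T}b_j$ with $a_i,b_j\in\F^r$. We maintain subspaces $U_i\ni a_i$, whose dimensions initially add up to at most $r(1+\tau)$. Disclosing $b_j$ shrinks these subspaces, since $a_i^{\mathsf T}b_j=0$ when cache $i$ neither stores nor requests file $j$. The key step is that, after a small fraction of the positions is discarded, a disclosure that removes $w$ dimensions can be described by roughly $wr/n$ field elements. When no useful disclosure is left, the record names, for many files, a constant fraction of the caches that did not request them. Such a prediction is right with probability $e^{-\Omega(n)}$. So the record must have $\Omega(n)$ bits, which forces $(1+\tau)r^2$ to be at least $n^2$ up to logarithmic factors.

\subsection{Rank of a Modified Random Permutation Matrix}
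For a permutation $\pi$ of $[n]$, let $P_\pi$ be the matrix with ones at the positions $(i,\pi(i))$ and zeros elsewhere.

\begin{theorem}\label{th:matrix}
For every $\gamma\in(0,1)$ there are $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $\F$ be any field, and let $0\le\tau\le(1-\gamma)n$. Let $\mathcal{S}\subseteq[n]\times[n]$ be a set of positions such that at least $\gamma n$ columns contain at most $\tau$ positions of $\mathcal{S}$ each. If $\pi$ is a uniformly random permutation, then with probability at least $1-e^{-\gamma^2n/32}$, every matrix over $\F$ that agrees with $P_\pi$ outside $\mathcal{S}$ has rank greater than
\[
\frac{c\,n}{\sqrt{1+\tau}\,\ln^{3/2}n}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:matrix}.
\end{IEEEproof}

\begin{remark}
The set $\mathcal{S}$ is fixed before $\pi$ is drawn, but the entries placed on it may depend on $\pi$. This is the linear version of the problem of realizing permutations with fixed wires and few common bits \cite{Val92,PRS97}. The tradeoff has the same shape as the rigidity bound of Goldreich and Tal for random Toeplitz matrices \cite{GT16}. It is not a rigidity statement, since $n$ freely chosen changes turn $P_\pi$ into the zero matrix.
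\end{remark}

\subsection{Analysis of the Optimal Rate}
\begin{theorem}\label{th:main}
For every $\epsilon\in(0,1)$ there are $c>0$ and $K_0$ such that the following holds for all $N\ge K\ge K_0$, all $q\le1-\epsilon$, every field and every placement $\mathcal{P}$ of entire files. Under independent uniform demands, with probability at least $1-e^{-cK}$,
\begin{equation}\label{eq:main}
R^*(\dv;\mathcal{P})\ge\frac{c\,K}{\sqrt{1+Kq}\,\ln^{3/2}K}.
\end{equation}
The same lower bound holds for $\E(R^*(\dv;\mathcal{P}))$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

\begin{proposition}\label{pr:upper}
Fix $q\in(0,1)$ and $\eta>0$. For all sufficiently large $K$, all $N\ge K$ and every demand vector, the scheme of Sections~\ref{subsec:plc} and~\ref{subsec:del} with $\delta=\eta/2$ has expected rate at most $K^{1/2+\eta}$. The expectation is over the placement.
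\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

Together, these results determine the exponent of the optimal rate.

\begin{corollary}\label{cor:exp}
Fix $q\in(0,1)$. Under independent uniform demands, the least expected rate over all placements of entire files and all linear deliveries is $K^{1/2+o(1)}$ as $K\to\infty$, uniformly over $N\ge K$ and over the field.
\end{corollary}

\begin{remark}
Both conclusions extend to independent demands in which every file has probability at least $\beta/N$, for a fixed $\beta>0$. Such a demand can be generated by making it uniform with probability $\beta$. Except with exponentially small probability, at least $\beta K/2$ caches then have uniform demands, and Theorem~\ref{th:main} applies to them. Proposition~\ref{pr:upper} holds for every demand vector. This covers Zipf popularity with a fixed exponent $\alpha\in[0,1)$, for which one can take $\beta=1-\alpha$.
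\end{remark}

\section{Performance Comparison}\label{sec:comp}
\subsection{Characterization of Coding Gain}
As in \cite{SLB17}, let the multiplicative gain $g_m$ be the expected rate of uncoded caching divided by that of the coded scheme. Under the assumptions of Theorem~\ref{th:main}, the uncoded rate is $\Theta(K)$, and so
\[
g_m=O\big(\sqrt{1+Kq}\,\ln^{3/2}K\big).
\]
For fixed $q\in(0,1)$ and $N\ge K$, the gains compare as follows.
\begin{center}
\begin{tabular}{llll}
\hline
Placement & Delivery & Optimal gain & Source\\
\hline
Entire files, independent-arc model of \cite{SLB17} & linear & $\Theta(\ln K)$ & \cite{GRW18,ABGMM20}\\
Entire files, best placement & linear & $K^{1/2+o(1)}$ & Corollary~\ref{cor:exp}\\
Unlimited splitting & arbitrary & $\Theta(K)$ & \cite{MN14,YMA18}\\
\hline
\end{tabular}
\end{center}
The middle row is attained by a decentralized scheme in which each cache decodes from a single sum. For fixed $q$, neither central coordination nor a more elaborate linear code improves the exponent. These statements are asymptotic. In particular, the graphs of \cite{AMS12} require very large $K$.

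\subsection{A Consequence for Pointer Jumping}
In three-party pointer jumping, the inputs are an index $i\in[n]$, a map $f:[n]\to[n]$ and a string $x\in\{0,1\}^n$. The first player sees $(f,x)$, the second sees $(i,x)$, and the third sees $(i,f)$. After one message from each of the first two, the third must output $x_{f(i)}$. The classical lower bound is $\Omega(\sqrt n)$ bits; see \cite{BS15}. The protocols of \cite{PRS97,BS15} have the form considered next.

\begin{corollary}
Consider a deterministic protocol in which the first player sends parities of $x$ selected according to $f$, and the second player sends bits of $x$ at positions selected according to $i$. Its worst-case cost is $\Omega(n^{2/3}/\ln n)$.
\end{corollary}
\begin{IEEEproof}
Let $R$ and $M$ be the largest lengths of the two messages, so that the cost is $R+M$. The protocol is a CFC scheme with $N=K=n$ and a linear delivery over $\F_2$ for every demand vector $f$. If $M\le n^{2/3}/\ln n$, then \eqref{eq:main} gives $R=\Omega(n^{2/3}/\ln n)$.
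\end{IEEEproof}

\section{Extension to Subfile Caching}\label{sec:sub}
Now let every file consist of $\Delta$ equal subfiles. A cache stores at most $qN\Delta$ subfiles, and the server sends linear combinations of subfiles. The rate $R$ is the number of these combinations divided by $\Delta$. Different files need not be cached in the same pattern.

Call a random placement \emph{exchangeable} if its distribution is unchanged when any permutation of the $N\Delta$ subfiles is applied to all caches at once. The subfile placement of \cite{SLB17} is exchangeable. So is the placement of Section~\ref{subsec:plc} when it is applied to the library of subfiles.

\begin{theorem}\label{th:sub}
Let $N\ge K$, $1\le\Delta\le K$ and $q\le1-\epsilon$, and let the demands be independent and uniform. There is $c=c(\epsilon)>0$ such that the following hold for sufficiently large $K$.
\begin{itemize}
\item[(a)] For every placement of subfiles, linear delivery has
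\[
\E(R)\ge\frac{c\,K}{\Delta\sqrt{1+Kq}\,\ln^{3/2}K}.
\]
\item[(b)] For every exchangeable placement of subfiles, linear delivery has
\[
\E(R)\ge\frac{c\,K}{\sqrt{1+Kq\Delta}\,\ln^{3/2}K}.
\]
\item[(c)] For fixed $q\in(0,1)$ and $\eta>0$, and $K$ large in terms of these, some exchangeable placement with linear delivery has $\E(R)\le K^\eta\sqrt{K/\Delta}$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower} for (a) and (b), and Appendix~\ref{app:upper} for (c).
\end{IEEEproof}

For fixed $q$ and exchangeable placements, the best gain with $\Delta\le K$ subfiles is thus $\sqrt{K\Delta}$ up to a factor $K^{o(1)}$. We have not proved (b) for placements that are not exchangeable.

\section{Conclusion}\label{sec:con}
For $N\ge K$, uniform demands and $q$ bounded away from one, we showed that coded file caching with linear delivery retains at most the square root of the gain of subfile caching, up to a logarithmic factor. For fixed $q$, this determines the optimal rate up to a factor $K^{o(1)}$. Our argument does not cover nonlinear delivery or caches that store coded data. It also leaves open whether the bound is tight for polynomially small caches.

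\appendices

\section{Counting the Answers to Rank Queries}\label{app:count}
The next lemma adapts the zero-pattern argument of \cite{RBG01} to adaptive queries.

\begin{lemma}\label{lem:query}
Consider a deterministic procedure that accesses its input $x\in\F^m$ only through at most $T$ queries of the form ``what is the rank of $G(x)$?''. Each $G$ may depend on the earlier answers. It has at most $r$ rows or at most $r$ columns, and its entries are polynomials of degree at most $D$. Then at most $(TrD+1)^m$ sequences of answers occur.
\end{lemma}
\begin{IEEEproof}
For each sequence $\sigma$ that occurs, fix an input $x_\sigma$ that produces it. For each query in this run, select a minor whose order equals the answer and which is nonzero at $x_\sigma$. A minor of order zero is $1$. Let $p_\sigma$ be the product of the selected minors. Then $\deg p_\sigma\le TrD$ and $p_\sigma(x_\sigma)\ne0$.

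Since the procedure is deterministic, no sequence is a proper prefix of another. Let $\sigma'$ precede $\sigma$ lexicographically. At their first difference, the two runs ask about the same matrix, and its rank at $x_{\sigma'}$ is the smaller one. Hence $p_\sigma(x_{\sigma'})=0$. The matrix $(p_\sigma(x_{\sigma'}))$ is therefore triangular with nonzero diagonal, so the $p_\sigma$ are linearly independent. They lie in a space of dimension at most $(TrD+1)^m$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:matrix}}\label{app:matrix}
Let $C_1$ be the absolute constant in Lemma~\ref{lem:outcomes} below, and put $c=(\gamma^3/(1024C_1))^{1/2}$. Define
\[
r=\left\lfloor\frac{c\,n}{\sqrt{1+\tau}\,\ln^{3/2}n}\right\rfloor,\qquad
L=\lceil\log_2n\rceil,\qquad
\lambda=\left\lfloor\frac{\gamma n}{2rL}\right\rfloor,\qquad
m=\left\lfloor\frac{2r(1+\tau)}{\lambda}\right\rfloor.
\]
For $n$ large in terms of $\gamma$, we have $1\le r\le\gamma n$, $L\le2\ln n$ and $\lambda\ge\max\{3,\gamma n/(4rL)\}$. Consequently,
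\begin{equation}\label{eq:m}
m\le\frac{8r^2(1+\tau)L}{\gamma n}\le\frac{16c^2n}{\gamma\ln^2n}\le\frac{\gamma n}{2}.
\end{equation}
Let $J$ be the set of columns with at most $\tau$ positions of $\mathcal{S}$, so that $|J|\ge\gamma n$. Call $\pi$ \emph{good} if some matrix $A$ of rank at most $r$ agrees with $P_\pi$ outside $\mathcal{S}$. We must show that $\pi$ is good with probability at most $e^{-\gamma^2n/32}$.

\subsection{The Process}
Fix a good $\pi$ and such a matrix $A$, and write $\rho=\pi^{-1}$. Choose a set $J_0\subseteq J$ of $r$ columns of $A$ that span all the columns in $J$. Let $a_i\in\F^r$ be the restriction of row $i$ to $J_0$. For each $j\in J$, choose $b_j\in\F^r$ such that $A_{ij}=a_i^{\mathsf T}b_j$ for all $i$.

The process maintains a subspace $U_i\subseteq\F^r$ with an ordered basis for each row $i$, and a set of rows $W_j$ for each $j\in J$. Each column of $J$ is either \emph{open} or \emph{closed}. Initially, all of them are open, and
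\[
W_j=\{i:(i,j)\notin\mathcal{S}\}.
\]
The initial basis of $U_i$ consists of the unit vectors of those $j\in J_0$ for which $(i,j)\in\mathcal{S}$ or $i=\rho(j)$. Thus, initially,
\begin{equation}\label{eq:init}
a_i\in U_i,\qquad \sum_{i}\dim U_i\le r(1+\tau),\qquad |W_j|\ge\gamma n.
\end{equation}
The subspaces $U_i$ and the sets $W_j$ will only shrink. At any moment, a \emph{conflict} of column $j$ is a row $i\in W_j$ such that $b_j^{\mathsf T}u\ne0$ for some $u\in U_i$.

The process runs in rounds $s=1,\ldots,L$. Put $w_s=2^{L-s}$. Round $s$ has two phases.

\emph{Probing phase.} For each open column $j$, build lists $Q_{j,1},\ldots,Q_{j,\lambda}$ one after another. To build $Q_{j,h}$, start with the empty list and scan the current rows of $W_j$ in increasing order. If $U_i\not\subseteq\spn Q_{j,h}$, append the first basis vector of $U_i$ that lies outside this span, and delete $i$ from $W_j$.

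Each list is linearly independent, so it has at most $r$ vectors. The vectors in the $\lambda$ lists of a column come from distinct rows. A row that remains in $W_j$ has survived every scan, and so from the end of this phase onward,
\begin{equation}\label{eq:span}
U_i\subseteq\spn Q_{j,h}\qquad\text{for all } i\in W_j \text{ and } h\in[\lambda].
\end{equation}

\emph{Closing phase.} While some open column $j$ has more than $w_s$ conflicts, do the following.
\begin{enumerate}
\item Choose $h$ for which the number of vectors $v\in Q_{j,h}$ with $b_j^{\mathsf T}v\ne0$ is smallest.
\item For each such $v$, record the \emph{tag} $(s,j,\rho(j),h,p)$, where $p$ is the position of $v$ in the list, together with the \emph{value} $b_j^{\mathsf T}v$.
\item For every $i\in W_j\setminus\{\rho(j)\}$, replace $U_i$ by $\{u\in U_i:b_j^{\mathsf T}u=0\}$. Close column $j$.
\end{enumerate}
At the end of the round, the subspaces receive new bases by the rule given in the proof of Lemma~\ref{lem:outcomes}. Lemma~\ref{lem:process} holds for any choice of bases.

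The \emph{outcome} of the process is the final set $J^*$ of open columns, together with the final sets $W_j$ for $j\in J^*$.

\begin{lemma}\label{lem:process}
The process records at most $m$ values, and at least one for each closed column. Its outcome satisfies $|J^*|\ge\gamma n/2$ and
\begin{equation}\label{eq:avoid}
|W_j|\ge\gamma n/2\quad\text{and}\quad\rho(j)\notin W_j\qquad\text{for all } j\in J^*.
\end{equation}
\end{lemma}
\begin{IEEEproof}
If $i\in W_j\setminus\{\rho(j)\}$, then $a_i^{\mathsf T}b_j=A_{ij}=0$. Hence $a_i\in U_i$ throughout.

At the start of round $s$, every open column has at most $2w_s$ conflicts. For $s=1$, this holds because $2w_1\ge n$. For $s>1$, it is the stopping condition of the previous round. A vector $v$ in a list of column $j$ with $b_j^{\mathsf T}v\ne0$ comes from one of these conflicts, and different vectors come from different rows. Therefore, for every column $j$ that is open at the start of round $s$,
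\begin{equation}\label{eq:sparse}
\min_{h\in[\lambda]}\big|\{v\in Q_{j,h}:b_j^{\mathsf T}v\ne0\}\big|\le\frac{2w_s}{\lambda}.
\end{equation}

Consider the closing of column $j$ in round $s$. By \eqref{eq:sparse}, it records at most $2w_s/\lambda$ values. It records at least one, since otherwise $j$ would have no conflicts by \eqref{eq:span}. At least $w_s$ of the conflicts differ from $\rho(j)$, and each of their subspaces loses a dimension. The number of recorded values is thus at most $2/\lambda$ times the decrease in $\sum_i\dim U_i$. By \eqref{eq:init}, at most $m$ values are recorded in total. At most $m$ columns are closed, so \eqref{eq:m} gives $|J^*|\ge\gamma n/2$.

A set $W_j$ loses at most $\lambda r$ rows per round, and hence at most $L\lambda r\le\gamma n/2$ rows in total. This gives $|W_j|\ge\gamma n/2$.

In the last round, $2w_L/\lambda=2/\lambda<1$. By \eqref{eq:sparse} and \eqref{eq:span}, no open column has a conflict after the probing phase. If $\rho(j)\in W_j$, then $(\rho(j),j)\notin\mathcal{S}$, so $a_{\rho(j)}^{\mathsf T}b_j=1$. Since $a_{\rho(j)}\in U_{\rho(j)}$, row $\rho(j)$ would be a conflict. This proves \eqref{eq:avoid}.
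\end{IEEEproof}

\subsection{The Number of Outcomes}
\begin{lemma}\label{lem:outcomes}
There is an absolute constant $C_1$ such that, for fixed $\mathcal{S}$ and $\F$, the process has at most $n^{2r}\exp(C_1m\ln^2n)$ different outcomes over all good $\pi$ and all choices made above.
\end{lemma}
\begin{IEEEproof}
The \emph{skeleton} of a run consists of $J_0$, the restriction of $\rho$ to $J_0$, and the sequence of tags. Each tag lies in $[n]^5$, so there are at most $n^{2r}(n^5+1)^m$ skeletons. By Lemma~\ref{lem:process}, the skeleton tells which columns are closed in each round.

Fix a skeleton, and pad the sequence of values with zeros to a vector $x\in\F^m$. We give a procedure that finds the outcome by rank queries on $x$. It stops without output if a tag refers to a list or position that does not exist, which cannot happen for an actual run. It keeps the sets $W_j$ and, for each row $i$, a polynomial matrix $G_i$ with $r$ rows. At the start of each round, the columns of $G_i(x)$ are the basis of $U_i$. Initially, the $G_i$ are constant and are determined by the skeleton. Suppose that their entries have degree at most $D$ at the start of a round, where $D\ge1$.

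The probing phase does not involve the vectors $b_j$. It only tests whether a column of some $G_i(x)$ lies in the span of a list of other such columns. The procedure carries it out with at most $n\cdot\lambda\cdot n\cdot r\le n^3$ rank queries.

Next, let $j$ be a column closed in this round. Let $Q$ be the polynomial matrix whose $k\le r$ columns form its chosen list. The vector $y=Q(x)^{\mathsf T}b_j$ is given by the record: each entry is either zero or a coordinate of $x$ specified by the skeleton. With at most $r$ rank queries, select greedily $k$ rows of $Q$ that form a matrix $Q'$ invertible at $x$. Let $b_j'$ equal $\adj(Q')^{\mathsf T}y$ in these rows and zero in the others. Then
\[
Q^{\mathsf T}b_j'=\det(Q')\,y .
\]
Thus, as a linear functional on the span of the list, $b_j'(x)$ is a nonzero multiple of $b_j$. By \eqref{eq:span}, the two vectors cut out the same subspace of $U_i$ for every $i\in W_j$. The entries of $b_j'$ have degree at most $(r-1)D+1\le rD$.

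For each row $i$, form the matrix $H_i$ with rows $(b_j')^{\mathsf T}G_i$, where $j$ ranges over the columns closed in this round for which $i\in W_j\setminus\{\rho(j)\}$. At the end of the round,
\[
U_i=G_i(x)\ker H_i(x).
\]
The matrix $H_i$ has at most $r$ columns, and its entries have degree at most $(r+1)D$. With at most $2n$ rank queries, select greedily a largest submatrix of $H_i$ that is invertible at $x$. Cramer's rule then gives a matrix $Z_i$, whose entries are zero or signed minors of $H_i$, such that the columns of $Z_i(x)$ are a basis of $\ker H_i(x)$. If $H_i(x)$ has rank zero, take $Z_i$ to be the identity. Replace $G_i$ by $G_iZ_i$.

This is the rule by which the process chooses its new bases. It involves only values that have already been recorded. The new entries have degree at most $D+r(r+1)D\le(r+1)^2D$.

Over the $L$ rounds, the procedure asks at most $L(n^3+3n^2)\le4n^4$ queries. Every queried matrix has at most $r$ rows or at most $r$ columns, and entries of degree at most $(r+1)^{2L}$. The skeleton and the answers determine the outcome. By Lemma~\ref{lem:query}, the number of outcomes is at most
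\[
n^{2r}\,(n^5+1)^m\,\big(4n^4r(r+1)^{2L}+1\big)^m .
\]
Since $r\le n$ and $L\le2\ln n$, this is at most $n^{2r}\exp(C_1m\ln^2n)$ for an absolute constant $C_1$.
\end{IEEEproof}

\subsection{The Union Bound}
Fix one outcome, and draw $\pi$ uniformly at random. Expose $\rho(j)$ for $\lceil\gamma n/4\rceil$ columns $j\in J^*$, one at a time. Before each exposure, fewer than $\gamma n/4$ rows have been used, so $W_j$ contains at least $\gamma n/4$ unused rows. The conditional probability that $\rho(j)\in W_j$ is therefore at least $\gamma/4$. Hence \eqref{eq:avoid} holds with probability at most
\[
(1-\gamma/4)^{\gamma n/4}\le e^{-\gamma^2n/16}.
\]
By Lemma~\ref{lem:outcomes}, \eqref{eq:m} and the choice of $c$, the logarithm of the number of outcomes is at most
\[
2r\ln n+C_1m\ln^2n\le\frac{2cn}{\sqrt{\ln n}}+\frac{\gamma^2n}{64}\le\frac{\gamma^2n}{32}
\]
for large $n$. By Lemma~\ref{lem:process}, every good $\pi$ satisfies \eqref{eq:avoid} for some outcome. So $\pi$ is good with probability at most $e^{-\gamma^2n/32}$, which proves the theorem.

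\section{Proofs of Theorem~\ref{th:main} and Theorem~\ref{th:sub}(a), (b)}\label{app:lower}
We first treat distinct demands.

\begin{lemma}\label{lem:inj}
For every $\epsilon\in(0,1)$ there is $c'>0$ such that the following holds for large $n$. Let $n$ caches each store a fixed set of at most $qN'$ of $N'\ge n$ files, where $q\le1-\epsilon$. Let their demands be a uniformly random injection from $[n]$ to $[N']$. With probability at least $1-e^{-c'n}$, every linear delivery has rate at least $c'n/(\sqrt{1+qn}\,\ln^{3/2}n)$.
\end{lemma}
\begin{IEEEproof}
Put $\tau=2qn/(1+q)$. Then $\tau\le2qn$ and $n-\tau=n(1-q)/(1+q)\ge\epsilon n/2$. Call a file \emph{light} if at most $\tau$ of the caches store it. A file is stored by at most $qn$ caches on average. By Markov's inequality, at least a fraction $(1-q)/2\ge\epsilon/2$ of the files are light. By Hoeffding's inequality for sampling without replacement \cite{Hoe63}, at least $\epsilon n/4$ of the requested files are light, except with probability at most $e^{-\epsilon^2n/8}$.

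Condition on a set of requested files with this property. The demands are then a uniformly random bijection $\pi$ from the caches to this set. Let $\mathcal{S}$ consist of the pairs of a cache and a requested file that it stores. This set does not depend on $\pi$. By Proposition~\ref{pr:rank}, a linear delivery of rate $R$ gives an $n\times n$ matrix of rank at most $R$ that agrees with $P_\pi$ outside $\mathcal{S}$. Apply Theorem~\ref{th:matrix} with $\gamma=\epsilon/4$, and use $1+\tau\le2(1+qn)$.
\end{IEEEproof}

Let $n_e$ be the number of distinct files in $\dv$. Since $N\ge K$,
\[
\E(n_e)=N\big(1-(1-1/N)^K\big)\ge N(1-e^{-K/N})\ge(1-1/e)K.
\]
Changing one demand changes $n_e$ by at most one. The bounded differences inequality \cite{McD89} gives
\begin{equation}\label{eq:distinct}
\mathbb{P}(n_e<K/2)\le e^{-2(1/2-1/e)^2K}\le e^{-K/30}.
\end{equation}

\emph{Theorem~\ref{th:main}.} Condition on the placement and on the partition of the caches into classes with equal demands. Take the first cache of each class. The demands of these $n_e$ caches form a uniformly random injection into $[N]$. If $K/2\le n_e\le K$, Lemma~\ref{lem:inj} gives
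\[
R^*(\dv;\mathcal{P})\ge\frac{c'K}{2\sqrt{1+Kq}\,\ln^{3/2}K},
\]
except with conditional probability at most $e^{-c'K/2}$. Together with \eqref{eq:distinct}, this proves both statements for a sufficiently small $c$.

\emph{Theorem~\ref{th:sub}(a).} Let every cache select one subfile of its requested file uniformly and independently. The selected subfiles are independent and uniform in the library of $N\Delta$ subfiles. The $R\Delta$ messages of the server deliver them. Apply Theorem~\ref{th:main} to this library and divide by $\Delta$.

\emph{Theorem~\ref{th:sub}(b).} By exchangeability, the expected optimal rate is unchanged if an independent uniform permutation of the $N\Delta$ subfiles is applied to the requested subfiles. Condition on the placement and on a demand vector with $n_e\ge K/2$, and take $n_e$ caches with distinct demands. Replace each of them by $\Delta$ caches with the same content, each requesting one of its subfiles. After the permutation, the demands of these $n=n_e\Delta$ caches form a uniformly random injection into the library of subfiles. Here $K\Delta/2\le n\le K\Delta$ and $\ln n\le2\ln K$. By Lemma~\ref{lem:inj} and \eqref{eq:distinct}, with probability tending to one,
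\[
R\Delta\ge\frac{c'K\Delta}{2\sqrt{1+Kq\Delta}\,(2\ln K)^{3/2}}.
\]
Dividing by $\Delta$ and taking expectations proves the claim.

\section{Proofs of Proposition~\ref{pr:upper} and Theorem~\ref{th:sub}(c)}\label{app:upper}
We treat all $1\le\Delta\le K$ and an arbitrary fixed demand vector. Proposition~\ref{pr:upper} is the case $\Delta=1$.

Apply the scheme of Section~\ref{sec:model} to the $N\Delta$ subfiles, with $\delta=\eta/2$ and the smallest $V\ge\sqrt{K\Delta}$. For large $K$,
\[
\Delta\le V\le C^2\sqrt{K\Delta}\le N\Delta .
\]
Every label class has at most $2N\Delta/V$ subfiles, so the memory constraint holds.

Let $Y_{xy}$ be the length of queue $(x,y)$, and let $Y$ be the largest queue length. The server sends at most $V^{1+\delta}Y$ messages. Let $K_x$ be the number of caches with label $x$. It is binomial with $K$ trials and success probability at most $2/V$.

Condition on the labels of the caches. Those with label $x$ request at most $\Delta K_x$ distinct subfiles, whose labels are sampled without replacement. Each of these has label $y$ with probability at most $2/V$. The exponential moment of a sum sampled without replacement is at most that for sampling with replacement \cite[Theorem~4]{Hoe63}. Therefore
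\[
\E\big(e^{Y_{xy}}\mid K_x\big)\le\big(1+2(e-1)/V\big)^{\Delta K_x}\le e^{\theta K_x},\qquad\text{where }\theta=4\Delta/V\le4 .
\]
Since $e^\theta-1\le14\theta$ on $[0,4]$,
\[
\E\big(e^{Y_{xy}}\big)\le\exp\left(\frac{2K}{V}(e^\theta-1)\right)\le\exp\left(\frac{112K\Delta}{V^2}\right)\le e^{112}.
\]
By Jensen's inequality, $\E(Y)\le\ln\sum_{x,y}\E(e^{Y_{xy}})\le2\ln V+112$. Using $V\le C^2K$, we obtain
\[
\E(R)\le\frac{V^{1+\delta}(2\ln V+112)}{\Delta}
\le C^2\sqrt{K/\Delta}\,(C^2K)^{\eta/2}\,(2\ln V+112)
\le K^{\eta}\sqrt{K/\Delta}
\]
for large $K$.

\end{document}
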